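# How Many Samples Does a Partial Correlation Network Need? A Law for Every Degree Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biological networks have hubs, and the available guarantees for estimating all partial correlations require more samples than the largest degree. We determine the required sample size for every degree sequence. Suppose the precision matrix of $p$ variables is well conditioned and its unknown graph has degrees at most $d_1\ge\dots\ge d_p$. Put
$$N=\min\{d_1,\ \sqrt p+h\},\qquad h=\max\{k: d_k\ge\sqrt k\}.$$
Then $O(N\log p)$ sub-Gaussian samples suffice to estimate every partial correlation to any fixed accuracy. For every $\eta>0$, there is a fixed accuracy that no estimator reaches with $N^{1-\eta}$ Gaussian samples. The upper bound is attained by post-processing the ACCORD estimator in $O(np^2)$ operations, with no matrix inversion, irrepresentability condition or knowledge of the degrees. If the graph is known, $N$ is replaced by $\sqrt{d_1}$ plus the Hirsch index of the degree sequence. For scale-free networks with exponent $2<\gamma<3$, the sample complexity is $p^{2/(\gamma+1)+o(1)}$, although the largest degree is of order $p^{1/(\gamma-1)}$.

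## 1 Introduction

Multi-omics studies measure hundreds of thousands of molecular features on a few hundred samples. A common summary of such data is the partial correlation network, which joins two features if they remain correlated after adjustment for all the others. Lee et al. [14] made this network computable at scale with ACCORD, a pseudolikelihood method that needs no matrix inversion. They applied it to $n=365$ liver tumors with $p=285{,}358$ features, argued against discarding features by screening, and tested the method on hub and scale-free graphs.

Whether such networks can be estimated with $n\ll p$ is a separate question. The $\ell_1$ and Frobenius bounds in [14] require $n\gtrsim|S|\log p$, where $|S|\ge p$ counts the nonzero entries of the precision matrix. Their entrywise bound requires irrepresentability and $n\gtrsim d_1^2\log p$, where $d_1$ is the largest degree. Ren et al. [17] showed that $n\gtrsim d_1\log p$ suffices, and that this is optimal when $p\ge d_1^\nu$ for some $\nu>2$. Scale-free networks with exponent below three have $d_1\gg\sqrt p$ and fall outside that range. Penalties designed for hubs [15, 19] do not, to our knowledge, come with entrywise guarantees for $n<d_1$.

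Two extreme cases are understood through the problem of estimating explained variance in a dense regression, whose response plays the role of a single hub. If the precision matrix of the covariates is known, or can be estimated in operator norm, about $\sqrt p$ samples are necessary and sufficient (Dicker [9]; Verzelen and Gassiat [22]). If it is well conditioned but otherwise arbitrary, $p^{1-o(1)}$ samples are needed ([22]; Kong and Valiant [13]). These results and [17] are the closest earlier work. They leave out networks with many hubs of different sizes.

We settle the question, at the level of exponents, for all degree sequences. Once $n$ exceeds $\sqrt p\log p$, the largest degree is no longer an obstacle. What matters is whether there are about $n$ vertices of degree about $\sqrt n$. With fewer such vertices, all partial correlations can be estimated, even between two hubs adjacent to everything. With more, and with one hub of degree larger than $n$, they cannot. The lower bound rests on a new construction, in which $\sqrt m$ unknown edges per vertex make $m$ variables about as hard to adjust for as a complete graph does.

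Section 2 explains why existing arguments stop short. Section 3 defines the estimator, and Section 4 states the results. Section 5 evaluates them for common network models, and Section 6 discusses their limits. Proofs are in Supplementary Material A.

## 2 Challenges

We observe $n$ independent copies of a zero-mean vector $X\in\mathbb R^p$ with covariance $\Sigma$ and precision matrix $\Theta=(\theta_{ij})=\Sigma^{-1}$. The partial correlations are $\rho_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$, and $i\neq j$ are adjacent if $\theta_{ij}\neq0$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. We write
$$\lambda_0=\sqrt{(\log p)/n}.$$

The first difficulty is that a strong edge can be invisible to sparse methods. Let $X_1,X_2,\xi_3,\dots,\xi_{d+2}$ be independent standard normals, and let $X_j=(X_1+X_2)/\sqrt d+\xi_j$ for $j\ge3$. The spectrum of $\Sigma$ lies in $[1/4,4]$, and $\rho_{12}=-1/2$. If $d\ge n\gg\log p$, all off-diagonal sample covariances are $O(\lambda_0)$ with high probability. ACCORD and the graphical lasso then return the empty graph once the penalty exceeds a constant multiple of $\lambda_0$. Screening does not help: after adjustment for only $k$ of the other variables, the partial correlation is $-k/(d+k)$.

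The second difficulty is that the plug-in method of [9, 22] needs an operator-norm estimate of the precision matrix of all the other variables. A few further hubs of degree larger than $n$ rule out such an estimate.

The third difficulty concerns lower bounds. The hard instances in [13, 22] impose no sparsity on the covariates. Embedding such an instance on $m$ variables calls for $m$ vertices of degree about $m$, whereas we can afford only degree $\sqrt m$.

## 3 The Corrected ACCORD Estimator

Split the sample into three equal parts, with sample covariance matrices $S_1,S_2,S_3$. Let $M>1$ be a known constant such that the spectrum of $\Sigma$ lies in $[1/M,M]$.

### 3.1 Initial estimate

On the first part, compute the estimator of [14]:
$$\hat\Omega\in\arg\min_{\Omega\in\mathbb R^{p\times p}}\Big\{-\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega S_1)+\lambda\|\Omega\|_1\Big\},\qquad B=\hat\Omega_D\hat\Omega. \tag{3.1}$$
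Here $\Omega_D$ is the diagonal part of $\Omega$, whose entries are required to be positive. The problem separates over rows, so errors in the rows of hubs do not affect the other rows.

### 3.2 Trimming

We next build a matrix $K$ that has bounded spectral norm and approximates $\Theta$ outside a small set of vertices. As in [5], let $K^0_{ij}=K^0_{ji}$ be whichever of $B_{ij}$ and $B_{ji}$ is smaller in absolute value. We then delete vertices by a spectral filter, an idea from robust estimation [1, 8].

**Algorithm 1.** Set $V=[p]$ and $w_k=1$ for all $k$. While $V$ is nonempty:

1. Find a unit vector $v$ supported on $V$ with $|v^TK^0v|\ge\frac34\|K^0_{VV}\|_{\rm op}$.
2. If $|v^TK^0v|\le8M$, stop.
3. Set $t=\min_{k:v_k\ne0}w_k/v_k^2$, replace each $w_k$ by $w_k-tv_k^2$, and remove from $V$ all $k$ with $w_k=0$.

Output the matrix $K$ that equals $K^0$ on $V\times V$ and is zero elsewhere.

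The output always satisfies $\|K\|_{\rm op}\le11M$.

### 3.3 Bias correction

With $R=I-\Sigma B^T$, we have the identity
$$\Theta=B+B^T-B\Sigma B^T+R^T\Theta R. \tag{3.2}$$
Ordinary debiasing [12] drops the last term, which can be of constant size when both endpoints are hubs. We estimate it instead:
$$\check\Theta=B+B^T-BS_2B^T+(I-BS_2)\,K\,(I-S_3B^T). \tag{3.3}$$
The new term is a second-order correction of the kind used in [9, 18, 22]. The estimated partial correlations are $\check\rho_{ij}=-\check\theta_{ij}/(\check\theta_{ii}\check\theta_{jj})^{1/2}$.

**Remark 3.1.** Formula (3.3) costs $O(np^2)$ operations, like one iteration of the ACCORD solver. With high probability, $K^0$ has $O(p/\lambda^2)$ nonzero entries and Step 1 takes $O(\log p)$ Lanczos iterations from a random start. There are at most $p$ rounds, so Algorithm 1 also costs $O(np^2)$.

## 4 Statistical Properties

Fix integers $p-1\ge d_1\ge\dots\ge d_p\ge2$, and define
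$$h=\max\{k:d_k\ge\sqrt k\},\qquad N=\min\{d_1,\sqrt p+h\}.$$

**Assumption 4.1.** The spectrum of $\Sigma$ lies in $[1/M,M]$. For all $u$, $\mathbf E\exp\langle u,X\rangle\le\exp(\sigma^2\|u\|_2^2/2)$, where $\sigma^2\ge M$. For every $k$, the $k$th largest degree of the graph of $\Theta$ is at most $d_k$.

Unless stated otherwise, constants $c,C,c_0,A_0$ depend only on $M$ and $\sigma$.

### 4.1 Estimation error bounds

Let $s_i$ be the number of nonzero entries in row $i$ of $\Theta$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $A_0\lambda_0\le\lambda\le c_0$. With probability at least $1-C/p$, the following hold for all $i,j$.*

*(a) If $K$ is the output of Algorithm 1, then*
$$|\check\theta_{ij}-\theta_{ij}|\le C\Big(\lambda\sqrt{\min\{h,s_i,s_j\}}+\frac{\lambda_0}{\lambda}+\lambda_0^2\sqrt p\Big).$$

*(b) If $K=0$ in (3.3), then $|\check\theta_{ij}-\theta_{ij}|\le C\lambda\sqrt{\min\{s_i,s_j\}}$.*

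### 4.2 Sample complexity

Our main result is the following.

**Theorem 4.2.**

*(a) For every $\varepsilon\in(0,1)$ there is a polynomial-time estimator, not depending on $(d_k)$, with the following property. If Assumption 4.1 holds and $n\ge C\varepsilon^{-4}N\log p$, then $\max_{i\ne j}|\check\rho_{ij}-\rho_{ij}|\le\varepsilon$ with probability at least $1-C/p$.*

*(b) For every $M>1$ and $\eta\in(0,1)$ there are $\varepsilon>0$ and $N_0$, depending only on $(M,\eta)$, with the following property. Suppose $N\ge N_0$ and $n\le N^{1-\eta}$. Then for every estimator $\hat\rho$ there is a Gaussian distribution satisfying Assumption 4.1 under which $\max_{i\ne j}|\hat\rho_{ij}-\rho_{ij}|\ge\varepsilon$ with probability at least $0.49$.*

**Remark 4.1.** Part (b) holds for condition numbers arbitrarily close to one, and even if the statistician is told which vertex has which degree bound. The factor $N^{\eta}$ cannot be removed in general. For the complete graph, the estimator of [13], combined with polarization and medians, reaches any fixed accuracy $\varepsilon$ with $p^{1-c(\varepsilon)}$ samples.

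### 4.3 Edge selection

Call an estimated edge set *$\varepsilon$-correct* if it contains no false edge and contains every edge with $|\rho_{ij}|\ge\varepsilon$.

**Corollary 4.3.** *Both parts of Theorem 4.2 hold for the task of finding an $\varepsilon$-correct edge set, with $N$ replaced by $\min\{d_2,\sqrt p+h\}$.*

### 4.4 Known graphs

Suppose now that the statistician is given a graph $G$ that obeys the degree bounds and contains all edges of $\Theta$. Define
$$h^\circ=\max\{k:d_k\ge k\},\qquad N^\circ=\sqrt{d_1}+h^\circ.$$
The number $h^\circ$ is the Hirsch index [10] of the degree sequence.

**Theorem 4.4.** *Let $X$ be Gaussian and satisfy Assumption 4.1.*

*(a) For every such $G$, if $n\ge C\varepsilon^{-2}N^\circ\log p\,\log(p/\varepsilon)$, a polynomial-time estimator recovers all partial correlations to within $\varepsilon$ with probability at least $1-1/p$.*

*(b) For some such $G$, Theorem 4.2(b) holds with $N^\circ$ in place of $N$.*

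## 5 Case Study: Hub and Scale-free Networks

The table evaluates the indices up to constant factors. A scale-free sequence with exponent $\gamma>2$ has $d_k\asymp(p/k)^{1/(\gamma-1)}$. The column $d_1$ gives the requirement of [17], apart from the factor $\log p$.

| Degree bounds | $d_1$ | Unknown graph, $N$ | Known graph, $N^\circ$ |
|---|---|---|---|
| All degrees at most $d$ | $d$ | $d$ | $d$ |
| $k\ge1$ unrestricted hubs, other degrees at most $d$ | $p$ | $\sqrt p+k+\min\{d^2,p\}$ | $\sqrt p+k+d$ |
| Scale-free, $2<\gamma<3$ | $p^{1/(\gamma-1)}$ | $p^{2/(\gamma+1)}$ | $p^{1/\gamma}$ |
| Scale-free, $\gamma\ge3$ | $p^{1/(\gamma-1)}$ | $p^{1/(\gamma-1)}$ | $p^{1/\gamma}$ |
| Worst sequence with $s\ge2p$ edges | $p$ | $\min\{s^{2/3},p\}$ | $\sqrt s$ |

For $\gamma=2.3$, the exponent simulated in [14], the three columns are about $p^{0.77}$, $p^{0.61}$ and $p^{0.43}$.

The second row describes a multi-omics study in which $k$ genes may depend weakly on every methylation probe. Up to $\sqrt p$ such genes cost no more than one. With $k=1$, this row also describes dense regression on covariates whose precision matrix has degree $d$. The explained variance of variable $i$ is $1-1/(\Sigma_{ii}\theta_{ii})$, and our proofs bound the error in $\theta_{ii}$ from both sides. Its sample complexity is therefore $(\sqrt p+\min\{d^2,p\})^{1+o(1)}$, which fills the range between the two extremes in [22].

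## 6 Discussion

Estimating a partial correlation does not require estimating the regression of either variable on the rest. Hence the largest degree can overstate the sample size by a polynomial factor. The example in Section 2 also supports the advice of [14] to keep all variables, since their many small contributions can add up to a strong edge. Recovering such an edge requires a correction like (3.3).

The results have limits. They identify the exponent of the sample complexity, but not the logarithmic factors or the optimal dependence on $\varepsilon$. They assume a bounded spectrum, as do Theorem 4.1 of [14] and the results of [17]. This excludes hubs that are strongly correlated with very many variables. Our constants are not optimized, and we make no claim about performance at $n=365$.

## References

[1] J. Acharya, A. Jain, G. Kamath, A. T. Suresh and H. Zhang. Robust estimation for random graphs. *COLT*, 2022.

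[2] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[4] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[5] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[7] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

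[9] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101, 2014.

[10] J. E. Hirsch. An index to quantify an individual's scientific research output. *Proc. Natl. Acad. Sci. USA* 102, 2005.

[11] Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.

[12] J. Janková and S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26, 2017.

[13] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

[14] S. Lee, J. Bang, Y. Kim, H. Choi, S.-Y. Oh and J.-H. Won. Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

[15] A. McGillivray, A. Khalili and D. A. Stephens. Estimating sparse networks with hubs. arXiv:1904.09394.

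[16] N. Städler, P. Bühlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. *TEST* 19, 2010.

[17] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.

[18] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[19] K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel and D. Witten. Learning graphical models with hubs. *J. Mach. Learn. Res.* 15, 2014.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 2018. arXiv:1602.08006.

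---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 4.1

Write $W_a=S_a-\Sigma$. We use two standard consequences of Bernstein's inequality for sub-exponential variables [21, Sections 2.8 and 4.4]. For fixed $u,v$, with probability at least $1-2p^{-5}$,
$$|u^TW_av|\le C\lambda_0\|u\|_2\|v\|_2. \tag{A.1}$$
By a net argument and a union bound, with probability at least $1-C/p$,
$$\|(W_1)_{JJ}\|_{\rm op}\le C\lambda_0\sqrt{|J|}\qquad\text{for all }J\subset[p]\text{ with }|J|\le\lambda_0^{-2}. \tag{A.2}$$

Let $b_i^T$ and $\theta_i^T$ be the rows of $B$ and $\Theta$. The columns of $R$ are $r_i=e_i-\Sigma b_i=\Sigma(\theta_i-b_i)$. Let $H$ consist of $h$ vertices of largest degree, and let $L=[p]\setminus H$. Every $l\in L$ has degree at most $\sqrt h$, so $s_l\le2\sqrt h$. The next two lemmas are proved in Section A.5.

**Lemma A.1 (Rows of ACCORD).** *With probability at least $1-C/p$, for all $i$:*

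*(i) $b_i$ has at most $C\lambda^{-2}$ nonzero entries, and $\|b_i\|_2+\|r_i\|_2\le C$;*

*(ii) $\|(r_i)_J\|_2\le C(\lambda\sqrt{|J|}+\lambda_0/\lambda)$ for every $J\subset[p]$;*

*(iii) $\|b_i-\theta_i\|_2\le C\lambda\sqrt{s_i}$ and $\|b_i-\theta_i\|_1\le C\lambda s_i$.*

Part (ii) holds for hubs too. The residual of a hub can be large, but it cannot concentrate on a small set.

**Lemma A.2 (Trimming).** *On the event of Lemma A.1, $\|(K^0-\Theta)_{LL}\|_{\rm op}\le C\lambda\sqrt h$. If $\lambda\sqrt h\le c$, Algorithm 1 deletes at most $16h$ vertices.*

Subtracting (3.2) from (3.3) gives
$$\check\theta_{ij}-\theta_{ij}=r_i^T(K-\Theta)r_j-b_i^TW_2(b_j+Kr_j)-(r_i-W_2b_i)^TKW_3b_j. \tag{A.3}$$
The matrices $B$, $R$ and $K$ are independent of $W_2$ and $W_3$. Conditionally on them, (A.1) and a union bound show that the second term is at most $C\lambda_0$ in absolute value, and that
$$\|W_2b_i\|_2\le\sqrt p\,\|W_2b_i\|_\infty\le C\lambda_0\sqrt p.$$
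Conditioning also on $W_2$, the third term is at most $C\lambda_0(1+\lambda_0\sqrt p)$. It vanishes if $K=0$.

For the first term, $\|K-\Theta\|_{\rm op}\le12M$ and Lemma A.1 give
$$|r_i^T(K-\Theta)r_j|\le C\min\{1,\lambda\sqrt{s_i},\lambda\sqrt{s_j}\}. \tag{A.4}$$
This proves (b). It also proves (a) when $\lambda\sqrt h>c$.

Otherwise, let $H'=H\cup V^c$, so that $|H'|\le17h$. Outside the rows and columns in $H'$, the matrix $K-\Theta$ is a principal submatrix of $(K^0-\Theta)_{LL}$. Hence
$$|r_i^T(K-\Theta)r_j|\le C\lambda\sqrt h+C\big(\|(r_i)_{H'}\|_2+\|(r_j)_{H'}\|_2\big)\le C\big(\lambda\sqrt h+\lambda_0/\lambda\big).$$
Together with (A.4), this proves (a). ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

**Upper bounds.** Put $\varepsilon_1=c\varepsilon$ with $c$ small, and $\lambda=\lambda_0/\varepsilon_1$. Use Algorithm 1 if $\lambda_0^2\sqrt p\le\varepsilon_1$, and use $K=0$ otherwise. If $n\ge\varepsilon_1^{-4}N\log p$, then $\lambda\sqrt N\le\varepsilon_1$, and Theorem 4.1 applies.

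In the first case, part (a) and $\min\{h,d_1\}\le N$ give $\|\check\Theta-\Theta\|_\infty\le C\varepsilon_1$. In the second case $N<\sqrt p$, so $N=d_1$, and part (b) gives the same bound. Since $\theta_{ii}\in[1/M,M]$, Theorem 4.2(a) follows.

For $i\ne j$ we have $\min\{s_i,s_j\}\le d_2+1$. The same argument therefore bounds the off-diagonal errors with $d_2$ in place of $d_1$. Thresholding $|\check\theta_{ij}|$ at $\varepsilon/(2M)$ yields an $\varepsilon$-correct set.

**Lower bounds.** Fix $\tau\in(0,1/14]$ with $9\tau\le1-1/M$. We consider precision matrices with a distinguished vertex $0$. A *hard pair* is a sequence of pairs of priors $\pi_-,\pi_+$ with three properties:

- $\|\Theta-I\|_{\rm op}\le7\tau$ under both priors.
- $\theta_{00}=a_\pm$ under $\pi_\pm$, for fixed constants $1\le a_-<a_+\le1+\tau$.
- The total variation distance between the mixtures $\int\mathcal N(0,\Theta^{-1})^{\otimes n}\,d\pi_\pm$ tends to zero.

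The first hard pair is classical [11, 22]. Its proof is included in Section A.5.

**Lemma A.3 (A star).** *Let $\eta\in(0,1)$, $m\le p'$, $b=\min\{m,\sqrt{p'}\}\to\infty$ and $n\le b^{1-\eta}$. There is a hard pair on $\{0\}\cup[p']$ whose graphs have at most $m$ edges, all incident to $0$.*

The second is the main new construction. It is proved in Section A.3.

**Proposition A.4 (A sparse block).** *Let $\eta\in(0,1/2]$, $m\to\infty$ and $n\le m^{1-\eta}$. There is a hard pair on $\{0\}\cup[m]$ in which every vertex of $[m]$ has at most $\sqrt m/2$ neighbors in $[m]$. The constants $a_\pm$ depend only on $\eta$ and $\tau$.*

To prove Theorem 4.2(b), append to a hard pair the variable $X_*=\tau X_0+\xi$, where $\xi$ is an independent standard normal. Then pad with independent standard normals up to dimension $p$. This leaves the total variation distance unchanged. The new precision matrix is within $9\tau$ of $I$, so its spectrum lies in $[1/M,M]$. Moreover,
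$$\rho_{0*}=\tau/\sqrt{a_\pm+\tau^2}.$$
Let $\varepsilon$ be less than half the gap between these two values. An estimator with error below $\varepsilon$ identifies the prior. By Le Cam's method [7], it fails with probability at least $1/2-o(1)$ under one of the priors.

It remains to choose a pair that obeys the degree bounds. At least one of $\min\{d_1,\sqrt p\}$ and $\min\{d_1,h\}$ is at least $N/2$.

- In the first case, use Lemma A.3 with $p'=p-2$ and $m=d_1-1$. Vertex $0$ has degree at most $d_1$, and all other degrees are at most one.
- In the second case, use Proposition A.4 with $m=\min\{d_1,h\}-2$. At most $h$ vertices are not isolated. Vertex $0$ has degree at most $m+1\le d_1$. All other degrees are at most $\sqrt m/2+1\le\sqrt h\le d_h$.

For large $N$ we have $N^{1-\eta}\le(N/3)^{1-\eta/2}$, so both results apply with $\eta/2$ in place of $\eta$. This proves Theorem 4.2(b).

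For Corollary 4.3, use the same pairs with $d_2$ in place of $d_1$. Append an independent $X_*\sim\mathcal N(0,1/a_-)$, and replace $(X_0,X_*)$ by $(X_0\pm X_*)/\sqrt2$. The spectrum remains within $7\tau$ of one. The two new vertices have degree at most $m+1\le d_2$. The other degrees are at most $2$ for the star and at most $\sqrt m/2+2\le d_h$ for the block. The partial correlation of the new vertices is zero under $\pi_-$ and $-(a_+-a_-)/(a_++a_-)$ under $\pi_+$. For small $\varepsilon$, an $\varepsilon$-correct set would identify the prior. ∎

### A.3 Proof of Proposition A.4

Moment matching between priors is a classical device [3, 4]. We combine it with a reweighting of the prior by $\det(\Theta)^{-n/2}$. The weight cancels the normalizing constant of the likelihood, so the mixture density factorizes over edges and can be computed. The data will turn out to reveal a rational function $F$ only near $1$, whereas $\theta_{00}=F(0)$.

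Discarding samples cannot increase total variation, so we assume $n=\lfloor m^{1-\eta}\rfloor$. In this section and in the proofs of its lemmas, constants and $o(1)$ terms depend only on $\eta$ and $\tau$. Put
$$t_*=\frac{\log m}{m},\qquad \delta=\frac{\log^2m}{\sqrt m},\qquad q=\frac1{20\sqrt m},\qquad g_*=\sqrt n\log m.$$
Note that $\delta g_*\le m^{-\eta/2}\log^3m$.

#### A.3.1 Two dense models

Let $r=\lceil3/\eta\rceil$ and $t_k=\tau k/r^2$ for $k\in[r]$, so that $\sum_kt_k\le\tau$. The $t_k$ are distinct, so there is a partial fraction expansion
$$\frac{(1-w)^r}{\prod_{k=1}^r(1+t_kw)}=\alpha_0+\sum_{k=1}^r\frac{\alpha_k}{1+t_kw}.$$
Fix $\kappa\in(0,1)$ such that $\kappa\sum_{k=0}^r|\alpha_k|\le\tau$ and $\kappa|\alpha_k|\le t_k$ for $k\ge1$. For each sign, put $\alpha_k^\pm=\max\{\pm\alpha_k,0\}$ and $\beta_k=(\kappa\alpha_k^\pm/t_k)^{1/2}\in[0,1]$. We suppress the sign in $\beta_k$. Define
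$$F_\pm(w)=1+\kappa\alpha_0^\pm+\sum_{k=1}^r\frac{t_k\beta_k^2}{1+t_kw}.$$
Then
$$F_+(w)-F_-(w)=\frac{\kappa(1-w)^r}{\prod_k(1+t_kw)}. \tag{A.5}$$
The numbers $a_\pm=F_\pm(0)$ lie in $[1,1+\tau]$ and differ by $\kappa$.

For $U=(u_1,\dots,u_r)$ with $u_k\in\mathbb R^m$, let $\bar\Theta$ be the matrix of the quadratic form
$$(x_0,x)\mapsto(1+\kappa\alpha_0^\pm)x_0^2+\|x\|_2^2+\sum_kt_k(u_k^Tx-\beta_kx_0)^2. \tag{A.6}$$
It has $\bar\theta_{00}=a_\pm$. Its block on $[m]$ is $I+T$, where $T=\sum_kt_ku_ku_k^T$. Let
$$\mathcal G_1=\Big\{U:\ \|u_k\|_2\le2\ \text{ and }\ \|u_k\|_\infty\le3\sqrt{t_*}\ \text{ for all }k\Big\}.$$
On $\mathcal G_1$ we have $\|\bar\Theta-I\|_{\rm op}\le6\tau$, $\|T\|_\infty\le t_*$, and $|\bar\theta_{0i}|\le\sqrt{t_*}$ for $i\in[m]$.

#### A.3.2 Sparsifying the block

**Lemma A.5 (Sparse substitutes).** *For large $m$ and $|t|\le t_*$, there is a probability measure $\nu_t$ on $[-\delta,\delta]$ with mean $t$ and $\nu_t(\{0\})\ge1-2q$ such that*
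$$\int e^{-(x-t)g}\,\nu_t(dx)=\psi(g)\big(1+O(m^{-4})\big)$$
*uniformly in $|t|\le t_*$ and $|g|\le g_*$. The positive function $\psi$ does not depend on $t$.*

Define a base measure $\mu$ as follows. Draw $u_1,\dots,u_r$ independently from $\mathcal N(0,I/m)$. Given $U\in\mathcal G_1$, draw $E_{ij}=E_{ji}\sim\nu_{T_{ij}}$ independently for $1\le i<j\le m$. Outside $\mathcal G_1$, set $E=0$.

Let $\Theta$ be $\bar\Theta$ with each off-diagonal entry $T_{ij}$ replaced by $E_{ij}$. Write its block on $[m]$ as $I+T+\Gamma$. Let $\mathcal G_2$ be the event that each row of $E$ has at most $\sqrt m/2$ nonzero entries and $\|\Gamma\|_{\rm op}\le m^{-\eta/3}$. The priors are
$$d\pi_\pm=Z_\pm^{-1}\,\mathbf 1_{\mathcal G_1\cap\mathcal G_2}\,\det(\Theta)^{-n/2}\,d\mu.$$
The estimates in Section A.3.3, applied without any tilt, show that $\mu(\mathcal G_1\cap\mathcal G_2)\to1$, so the priors are well defined. Every matrix in their support has the required degrees, satisfies $\|\Theta-I\|_{\rm op}\le7\tau$, and has $\theta_{00}=a_\pm$.

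#### A.3.3 The mixture density

Write the data as columns $y,x_1,\dots,x_m\in\mathbb R^n$, where $y$ belongs to vertex $0$. Put
$$\mathbf X=(x_1,\dots,x_m),\qquad g_{ij}=\langle x_i,x_j\rangle,\qquad \Lambda=\frac{\mathbf X\mathbf X^T}{m},\qquad z_k=\frac{\mathbf X^T(I+t_k\Lambda)^{-1}y}{m}.$$
Let $\mathcal D$ be the set of data satisfying:

- (D1) $|g_{ij}|\le g_*$ for all $i\ne j$;
- (D2) $\|y\|_2^2\le4n$ and $\|\Lambda-I\|_{\rm op}\le m^{-\eta/3}$;
- (D3) $\|z_k\|_\infty\le1/(2\sqrt m)$ for all $k$.

This set does not depend on the sign.

**Lemma A.6 (Typical data).** *Uniformly over $\Theta$ in the support of either prior, $P_\Theta(\mathcal D)=1-o(1)$.*

Fix data in $\mathcal D$. Up to the factor $(2\pi)^{-n(m+1)/2}$, the mixture density is
$$f_\pm=Z_\pm^{-1}\int_{\mathcal G_1\cap\mathcal G_2}e^{-Q(U)/2}\prod_{i<j}e^{-(E_{ij}-T_{ij})g_{ij}}\,d\mu,$$
where, by (A.6),
$$Q(U)=(1+\kappa\alpha_0^\pm)\|y\|_2^2+\|\mathbf X\|_F^2+\sum_kt_k\|\mathbf Xu_k-\beta_ky\|_2^2.$$

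*Integration over $E$.* Fix $U\in\mathcal G_1$. By Lemma A.5 and (D1), the unrestricted integral of the product is $(1+O(m^{-2}))\prod_{i<j}\psi(g_{ij})$. Restricting to $\mathcal G_2$ multiplies this by the probability of $\mathcal G_2$ under the tilted law. Under that law, the $E_{ij}$ are independent with distributions proportional to $e^{-xg_{ij}}\nu_{T_{ij}}(dx)$.

Each tilted distribution has density $1+O(\delta g_*)$ with respect to $\nu_{T_{ij}}$. Therefore
$$P(E_{ij}\ne0)\le3q,\qquad \operatorname{Var}E_{ij}\le3q\delta^2,\qquad |\mathbf E[E_{ij}]-T_{ij}|\le Cq\delta^2g_*.$$
The expected number of nonzero entries in a row is at most $0.15\sqrt m$. By Chernoff's bound, the degree condition fails with probability at most $me^{-c\sqrt m}$. Bounding row sums gives
$$\|\mathbf E\Gamma\|_{\rm op}\le Cmq\delta^2g_*\le Cm^{-\eta/2}\log^5m.$$
The matrix Bernstein inequality [20, Theorem 1.4] gives
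$$P(\|\Gamma-\mathbf E\Gamma\|_{\rm op}\ge x)\le2m\exp\Big(-\frac{x^2/2}{3mq\delta^2+2\delta x/3}\Big),$$
which tends to zero at $x=m^{-1/4}\log^3m$. Both norm bounds are $o(m^{-\eta/3})$. Thus $\mathcal G_2$ has tilted probability $1-o(1)$.

*Integration over $U$.* Under $\mu$, $\mathbf Xu_k\sim\mathcal N(0,\Lambda)$. Hence
$$\mathbf E\exp\Big(-\frac{t_k}2\|\mathbf Xu_k-\beta_ky\|_2^2\Big)=\det(I+t_k\Lambda)^{-1/2}\exp\Big(-\frac{t_k\beta_k^2}2\,y^T(I+t_k\Lambda)^{-1}y\Big).$$
Restricting to $\mathcal G_1$ multiplies the product of these integrals by the probability of $\mathcal G_1$ after tilting by $e^{-Q(U)/2}$. After this tilt, the $u_k$ are independent Gaussian vectors with means $t_k\beta_kz_k$ and covariances $(mI+t_k\mathbf X^T\mathbf X)^{-1}\preceq I/m$.

By (D3), the means have Euclidean norm at most $1/2$ and maximum norm at most $\sqrt{t_*}$. With probability $1-o(1)$, the centered parts have Euclidean norm at most $3/2$ and maximum norm at most $2\sqrt{t_*}$. Thus $\mathcal G_1$ has tilted probability $1-o(1)$.

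#### A.3.4 Comparing the mixtures

We have shown that, uniformly on $\mathcal D$,
$$f_\pm=(1+o(1))\,Z_\pm^{-1}\,\Psi(\mathbf X)\exp\big(-\tfrac12y^TF_\pm(\Lambda)y\big),$$
where
$$\Psi(\mathbf X)=e^{-\|\mathbf X\|_F^2/2}\prod_{i<j}\psi(g_{ij})\prod_k\det(I+t_k\Lambda)^{-1/2}$$
is the same for both signs. By (A.5) and (D2),
$$|y^T(F_+-F_-)(\Lambda)y|\le4n\,m^{-\eta r/3}\le4n/m\to0.$$
So $f_+/f_-=(1+o(1))Z_-/Z_+$ uniformly on $\mathcal D$. By Lemma A.6, both mixtures give $\mathcal D$ probability $1-o(1)$. Integrating over $\mathcal D$ shows that $Z_-/Z_+\to1$. Hence the total variation distance tends to zero. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** We use stochastic gradient steps on fresh batches of size $n_0$. Given sets $J_l$ and a matrix $Z$ with columns $z_l$, one step with batch covariance $S$ is
$$z_l\leftarrow z_l+M^{-1}(e_l-Sz_l)_{J_l}\quad\text{for all }l. \tag{A.7}$$
The subscript means that entries outside $J_l$ are set to zero. Call a matrix *admissible* if its column $l$ is supported on $J_l$ for every $l$.

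**Lemma A.7 (Stochastic gradient steps).** *Suppose $|J_l|\le h^\circ+1$ for all $l$, and $n_0\ge8M^2(h^\circ+1)$. Let $Z^*$ satisfy $(e_l-\Sigma z_l^*)_{J_l}=0$ for all $l$, and let $Z^0-Z^*$ be admissible. Then after $t$ steps from $Z^0$, for every admissible $A$ with $\|A\|_F=1$,*
$$\mathbf E\langle A,Z^t-Z^*\rangle^2\le\Big(1-\frac1{2M^2}\Big)^t\|Z^0-Z^*\|_F^2+\frac{8M^2\|Z^*\|_{\rm op}^2}{n_0}.$$

Let $H$ now consist of $h^\circ$ vertices of largest degree in $G$, and let $L=[p]\setminus H$. Degrees in $L$ are at most $h^\circ$. Each of the following two stages uses $C\log(pn_0)$ steps.

First, run (A.7) from zero for the columns $l\in L$, where $J_l$ is the closed neighborhood of $l$ in $G$. Lemma A.7 applies with $Z^*=\Theta_{\cdot L}$. Every entry with an index in $L$ is therefore estimated with mean squared error at most $C/n_0$. For $u\in H$, let $\xi\in\mathbb R^L$ be the resulting estimate of $\Theta_{Lu}$, and let $\zeta=\xi-\Theta_{Lu}$. The vector $\zeta$ is supported on the neighbors of $u$, so
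$$\mathbf E(a^T\zeta)^2\le C\|a\|_2^2/n_0\quad\text{for all }a,\qquad \mathbf E\|\zeta\|_2^2\le Cd_1/n_0. \tag{A.8}$$

Second, for each $u\in H$, run (A.7) on the single column $u$ with $J_u=H$. Start from the vector equal to $0$ on $H$ and to $\xi$ on $L$. Conditionally on the first stage, Lemma A.7 applies with
$$z^*_L=\xi,\qquad z^*_H=\Theta_{Hu}-\Sigma_{HH}^{-1}\Sigma_{HL}\zeta.$$
Here $\|\Sigma_{HH}^{-1}\Sigma_{HL}\|_{\rm op}\le M^2$ and $\|z^*\|_2\le C(1+\|\zeta\|_2)$. By (A.8), each entry of $\Theta_{HH}$ is estimated with mean squared error at most $C(1/n_0+d_1/n_0^2)$.

Take $n_0=\lceil C\varepsilon^{-2}N^\circ\rceil$, repeat the procedure on $C\log p$ independent subsamples, and take entrywise medians. Chebyshev's inequality, Hoeffding's inequality and a union bound give entrywise error at most $c\varepsilon$ with probability at least $1-1/p$. This proves (a).

**Part (b).** Append $X_*=\tau X_0+\xi$ as in Section A.2. If $\sqrt{d_1}\ge N^\circ/2$, use Lemma A.3 with $p'=m=d_1-1$. All the resulting graphs lie in one fixed star with $d_1$ leaves. Otherwise, use Proposition A.4 with $m=h^\circ-2$. All the resulting graphs lie in one fixed clique on $h^\circ$ vertices. The star and the clique both obey the degree bounds. ∎

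### A.5 Proofs of technical lemmas

**Proof of Lemma A.1.** Each row of (3.1) is a lasso problem in the parametrization of [16], and we use the standard lasso arguments of [2]. Row $\omega$ of $\hat\Omega$ minimizes $-\log\omega_i+\frac12\omega^TS_1\omega+\lambda\|\omega\|_1$. Thus
$$S_1\omega=e_i/\omega_i-\lambda z,\qquad z\in\partial\|\omega\|_1. \tag{A.9}$$
Taking the inner product with $\omega$ gives $\omega^TS_1\omega\le1$.

Let $k_0=\lfloor c\lambda_0^{-2}\rfloor$. By (A.2), the spectrum of $(S_1)_{JJ}$ lies in $[1/(2M),2M]$ whenever $|J|\le k_0$. For any such $J\subset\operatorname{supp}(\omega)\setminus\{i\}$,
$$\lambda^2|J|=\|(S_1\omega)_J\|_2^2\le\|(S_1)_{JJ}\|_{\rm op}\,\omega^TS_1\omega\le2M.$$
For $A_0$ large and $c_0$ small, $2M\lambda^{-2}+1\le k_0/2$. So $\omega$ has at most $2M\lambda^{-2}+1$ nonzero entries, and consequently $\|\omega\|_2^2\le2M$. Since $b_i=\omega_i\omega$, part (i) follows.

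By (A.9), $r_i=\lambda\omega_iz+W_1b_i$. If $|J|\le\lambda^{-2}$, apply (A.2) to $J\cup\operatorname{supp}(b_i)$ to obtain (ii). For larger $J$, part (ii) follows from $\|r_i\|_2\le C$.

For (iii), let $\omega^*=\theta_i/\sqrt{\theta_{ii}}$, $J=\operatorname{supp}(\theta_i)$ and $\Delta=\omega-\omega^*$. The gradient of the smooth part of the objective at $\omega^*$ is $W_1\omega^*$. By (A.1), its maximum norm is at most $\lambda/2$ for all $i$, with probability at least $1-C/p$. Optimality of $\omega$ and convexity of $-\log$ give
$$\Delta^TS_1\Delta\le3\lambda\|\Delta_J\|_1-\lambda\|\Delta_{J^c}\|_1.$$
Hence $\|\Delta\|_1\le4\sqrt{s_i}\|\Delta\|_2$. If $s_i\le k_0/2$, then $\Delta$ has at most $k_0$ nonzero entries, and the same inequality gives $\|\Delta\|_2\le6M\lambda\sqrt{s_i}$. Otherwise $\lambda\sqrt{s_i}\ge1$, and $\|\Delta\|_2\le C\le C\lambda\sqrt{s_i}$. Part (iii) now follows from $b_i-\theta_i=\omega_i\Delta+\Delta_i\omega^*$ and $\|\omega^*\|_1\le C\sqrt{s_i}$. ∎

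**Proof of Lemma A.2.** Let $D=B-\Theta$ and $s=2\sqrt h$. Split $(K^0-\Theta)_{LL}$ into its parts off and on the support of $\Theta$.

Off the support, the entries have absolute value $\min\{|D_{kl}|,|D_{lk}|\}$. This part is symmetric with absolute row sums at most $C\lambda s$, so its spectral norm is at most $C\lambda s$.

On the support, the entries are at most $|D_{kl}|+|D_{lk}|$ in absolute value. Let $J_k=\operatorname{supp}(\theta_k)\cap L$. Each $l\in L$ lies in at most $s$ of these sets. So for a unit vector $x\in\mathbb R^L$,
$$\sum_{k\in L}|x_k|\sum_{l\in J_k}|D_{kl}||x_l|\le C\lambda\sqrt s\sum_{k\in L}|x_k|\,\|x_{J_k}\|_2\le C\lambda s.$$
This proves the first claim.

If $\lambda\sqrt h\le c$, it follows that $\|K^0_{LL}\|_{\rm op}\le2M$. Consider a round that reaches Step 3, and put $a=\|K^0_{VV}\|_{\rm op}>8M$. Writing $v=v_H+v_L$,
$$\tfrac34a\le|v_L^TK^0v_L|+|v_H^TK^0(v+v_L)|\le\tfrac14a+2a\|v_H\|_2.$$
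So $\|v_H\|_2^2\ge1/16$, and at least a sixteenth of the weight removed in each round comes from $H$. The set $H$ has total weight $h$, so the total weight removed is at most $16h$. Each deleted vertex has lost weight one. ∎

**Proof of Lemma A.3.** Let $\pi_-$ be the point mass at $I$. Under $\pi_+$, let $X_j=\phi_jX_0+\xi_j$, where $X_0$ and the $\xi_j$ are independent standard normals. The vector $\phi\in\mathbb R^{p'}$ has $m$ nonzero entries $\pm\tau/\sqrt m$, with uniformly random positions and signs. Then $\theta_{00}=1+\tau^2$ and $\|\Theta-I\|_{\rm op}\le2\tau$.

The data column $y$ of $X_0$ has the same law under both priors. Condition on it, and put $z=\tau^2\|y\|_2^2$. Let $\phi'$ be an independent copy of $\phi$, and let $Y$ be the size of the intersection of their supports. The conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbf E\,e^{\|y\|_2^2\langle\phi,\phi'\rangle}=\mathbf E\cosh(z/m)^Y\le\exp\Big(\frac{m^2}{p'}\big(\cosh(z/m)-1\big)\Big).$$
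The last step uses the fact that a hypergeometric moment generating function is at most the corresponding binomial one [6, Theorem 4]. For $z\le m$, the right side is at most $e^{z^2/p'}$. By Markov's inequality, $z\le b^{1-\eta/2}$ with probability $1-o(1)$. On that event $\chi^2\to0$ uniformly. ∎

**Proof of Lemma A.5.** Let $\ell=\lceil4/\eta\rceil$, and take the nodes $j\delta/\ell$ for $|j|\le\ell$. Let $\nu_0$ put mass $1-q$ at zero and $q/(2\ell)$ at every other node. Let $\varphi_j$ be the Lagrange basis polynomials for these nodes, and give node $j$ the mass
$$\nu_t(\{j\delta/\ell\})=\int\varphi_j(x+t)\,\nu_0(dx).$$
Then $\int P\,d\nu_t=\int P(x+t)\,\nu_0(dx)$ for every polynomial $P$ of degree at most $2\ell$. In particular, $\nu_t$ has total mass one and mean $t$.

On $[-2\delta,2\delta]$ we have $|\varphi_j'|\le C/\delta$. So each mass differs from its value at $t=0$ by at most $Ct_*/\delta=o(q)$. For large $m$, $\nu_t$ is therefore a probability measure with $\nu_t(\{0\})\ge1-2q$.

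Put $\psi(g)=\int e^{-xg}\nu_0(dx)$, which is at least one by symmetry. Expand $e^{-(x-t)g}$ in powers of $x-t$ up to degree $2\ell$. The integral in the lemma then differs from $\psi(g)$ by $O((\delta g_*)^{2\ell+1})$. This is $O(m^{-4})$, because $(2\ell+1)\eta/2>4$. ∎

**Proof of Lemma A.6.** Put $\Delta=\Theta-I$. Then $\Sigma=I-\Delta+\Delta\Sigma\Delta$ and $\|\Sigma\|_{\rm op}\le2$. For $i\in[m]$, row $i$ of $\Delta$ has squared norm at most $\sqrt m\,\delta^2/2+t_*^2+t_*\le m^{-1/2}\log^4m$. Hence
$$|\Sigma_{ij}-\mathbf 1\{i=j\}|\le3m^{-1/2}\log^4m\qquad(i,j\in[m]). \tag{A.10}$$

*Condition (D1).* By (A.10), $|\mathbf Eg_{ij}|=o(\sqrt n)$ for $i\ne j$. By Bernstein's inequality, all the deviations are $O(\sqrt{n\log m})$ with probability $1-o(1)$.

*Condition (D2).* The bound on $y$ follows from $\Sigma_{00}\le2$. For a unit vector $v\in\mathbb R^n$, the vector $\mathbf X^Tv$ is Gaussian with covariance $\Sigma_{[m][m]}$. Bernstein's inequality for $\|\mathbf X^Tv\|_2^2$ and a net of size $9^n$ give, with probability $1-o(1)$,
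$$\big\|\Lambda-m^{-1}\operatorname{tr}(\Sigma_{[m][m]})\,I\big\|_{\rm op}\le C\sqrt{n/m}.$$
Together with (A.10), this gives $\|\Lambda-I\|_{\rm op}=o(m^{-\eta/3})$.

*Condition (D3).* Let $A=I+T+\Gamma$ be the block of $\Theta$ on $[m]$. We first show that
$$\|A^{-1}\|_{\infty\to\infty}\le(\log m)^C. \tag{A.11}$$
Put $P=(I+T)^{-1}$. Since $0\preceq I-P\preceq T$, all entries of $I-P$ are at most $t_*$ in absolute value. Thus $\|P\|_{\infty\to\infty}\le1+\log m$. Also, $\|\Gamma\|_{\infty\to\infty}\le\sqrt m\,\delta/2+mt_*\le\log^2m$. In the series $A^{-1}=\sum_{l\ge0}(-P\Gamma)^lP$, the terms with $l<r$ therefore contribute at most $(\log m)^C$. The remaining terms have total spectral norm at most $2m^{-\eta r/3}\le2/m$, so they contribute at most $2/\sqrt m$. This proves (A.11).

Fix $k$, and write $t=t_k$, $\zeta=(I+t\Lambda)^{-1}y$ and $z=\mathbf X^T\zeta/m$, with coordinates $z(i)$. For $i\in[m]$, define
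$$\xi_i=\theta_{0i}\,y+\sum_jA_{ij}x_j,\qquad Q_i=\big(I+t\Lambda-tx_ix_i^T/m\big)^{-1}.$$
Because $\Theta\Sigma=I$, the vector $\xi_i$ has law $\mathcal N(0,\theta_{ii}I_n)$ and is independent of $(y,(x_j)_{j\ne i})$. It is therefore independent of $Q_iy$. Moreover, $\|Q_i\|_{\rm op}\le1$ and $\zeta=Q_iy-t\,z(i)Q_ix_i$. Taking the inner product of this identity with $\xi_i$ gives
$$\theta_{0i}\langle y,\zeta\rangle+m(Az)(i)=\langle\xi_i,Q_iy\rangle-t\,z(i)\langle\xi_i,Q_ix_i\rangle.$$
With probability $1-o(1)$, for all $i$, the norms of $y$, $x_i$ and $\xi_i$ are at most $C\sqrt n$, and $|\langle\xi_i,Q_iy\rangle|\le C\sqrt{n\log m}$. Using $|\theta_{0i}|\le\sqrt{t_*}$ and $\|\zeta\|_2\le\|y\|_2$, we obtain
$$\|Az\|_\infty\le C\sqrt{\frac nm}\sqrt{t_*}+C\frac nm\|z\|_\infty\le Cm^{-\eta/2}\big(\sqrt{t_*}+\|z\|_\infty\big).$$
By (A.11), $\|z\|_\infty\le m^{-\eta/2}(\log m)^C(\sqrt{t_*}+\|z\|_\infty)$. Hence $\|z\|_\infty=o(m^{-1/2})$. A union bound over the $r$ values of $k$ gives (D3). ∎

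**Proof of Lemma A.7.** Let $D^t=Z^t-Z^*$, which is admissible for every $t$. Let $v_t$ be the supremum of $\mathbf E\langle A,D^t\rangle^2$ over admissible $A$ with $\|A\|_F=1$. With $W=S-\Sigma$ for the current batch,
$$\langle A,D^{t+1}\rangle=\langle\mathcal TA,D^t\rangle-M^{-1}\langle W,A(Z^t)^T\rangle.$$
Here $\mathcal T$ multiplies column $l$ by $I-\Sigma_{J_lJ_l}/M$, so its norm is at most $1-M^{-2}$. Given the past, the last term has mean zero. Since the data are Gaussian, its conditional variance is at most $2\|A(Z^t)^T\|_F^2/n_0$.

Now $\|A(Z^*)^T\|_F\le\|Z^*\|_{\rm op}$. Also, by the definition of $v_t$,
$$\mathbf E\|A(D^t)^T\|_F^2=\sum_{i,j}\mathbf E\Big(\sum_{l:\,j\in J_l}A_{il}D^t_{jl}\Big)^2\le v_t\sum_{i,j}\sum_{l:\,j\in J_l}A_{il}^2\le(h^\circ+1)v_t.$$
Therefore
$$v_{t+1}\le(1-M^{-2})^2v_t+\frac4{n_0}\Big(\|Z^*\|_{\rm op}^2+(h^\circ+1)v_t\Big)\le\Big(1-\frac1{2M^2}\Big)v_t+\frac{4\|Z^*\|_{\rm op}^2}{n_0}.$$
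Iterating from $v_0=\|Z^0-Z^*\|_F^2$ proves the lemma. ∎
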